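# Public and Secret Key Agreement with Interaction for the Pure-Loss Bosonic Broadcast Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice, Bob, and Eve share a two-mode squeezed vacuum, one arm of which has been divided between Bob and Eve by a beam splitter of transmissivity $\eta$. They distill a public key for all three and a secret key for Alice and Bob. Eve follows the protocol but keeps everything she receives. Pereg, Ferrara, and Bloch studied this problem when only Alice speaks. We allow unlimited interaction and prove an explicit outer bound with an exponential strong converse. It shows that the cut-set region is achievable if and only if $\eta\le\frac12$, although its classical counterpart is always achievable. For $\eta>\frac12$, the bound determines the capacity region up to $o(N_A)$ as the mean photon number $N_A$ tends to zero, and it is tight at a corner in each of two limits with $\eta\to1$. For the larger class of separable protocols with abort, it gives the exact largest public-key rate at full sum rate, for all $\eta>\frac12$ and $N_A$. The interactive region for general parameters with $\eta>\frac12$ remains open.

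## I. Introduction

Correlated observations can be turned into a key by public discussion, as shown by Maurer [2] and by Ahlswede and Csiszár [3], and for quantum states by Devetak and Winter [4]. In a network, a user may be entitled to one key and barred from another. Ye and Narayan [5] introduced this problem for three classical terminals, and Zhang *et al.* [6] completed its solution.

Pereg, Ferrara, and Bloch [1] considered a quantum version in which only Alice speaks. For the pure-loss bosonic source, they identified the key-agreement region with the capacity region of the broadcast channel with confidential messages. In that region, a public key of maximal rate leaves no secret key. They remarked that protocols with several forward and backward rounds are possible, and did not analyze them.

Here we ask how much such protocols can gain. Let $N_B=\eta N_A$ and $N_E=(1-\eta)N_A$ be the photon numbers of Bob and Eve, and let $g$ be the thermal entropy. The public-key rate $R_0$ and the secret-key rate $R_1$ obey the *cut-set bound*

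$$R_0\le g(N_E),\qquad R_0+R_1\le g(N_B). \tag{1}$$

For a classical broadcast source with independent noises, interaction attains the corner where both inequalities are tight. The bosonic source behaves differently. When $\eta>\frac12$, one message from Bob raises the secret-key rate at maximal public key from $0$ to $g(N_A)-g(2N_E)$, but no amount of interaction reaches the corner. Our main result is a third constraint,

$$2R_0+R_1\le g(N_B)+g(N_E)-\delta\big(y(R_1)\big),$$

with an explicit penalty that is positive whenever $R_1>0$.

We then show that the penalty has the right size. It gives the exact second-order term of the whole region for weak light. It is tight at a corner in two high-transmissivity limits. For every $\eta>\frac12$ and $N_A$, it is attained at a corner by a separable protocol with abort. None of the proofs uses the minimum output-entropy conjecture.

## II. Definitions and Related Work

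### A. Notation and Information Measures

Logarithms are in base 2, and $[x]_+=\max(x,0)$. Define

$$G(a,b)=(a+b)\log(a+b)-a\log a-b\log b,\qquad g(x)=G(x,1).$$

The binary entropy is $h(x)=G(x,1-x)$. The singular values of a matrix $Y$ are $s_1(Y)\ge s_2(Y)\ge\cdots$, and $\|Y\|_2$ is its Hilbert–Schmidt norm. The $j$-photon space of $n$ modes is $\mathcal S_j=\mathrm{Sym}^j(\mathbb C^n)$, of dimension $d_j=\binom{j+n-1}{j}$.

### B. Bosonic Broadcast Source

Fix $0<\eta<1$ and $N_A>0$. The source is

$$|\psi\rangle_{ABE}\propto\exp\left(\hat a^\dagger\,\frac{\sqrt{N_B}\,\hat b^\dagger+\sqrt{N_E}\,\hat e^\dagger}{\sqrt{N_A+1}}\right)|000\rangle .$$

For $0\le y\le N_B$ and $R\ge 0$, let

$$\delta(y)=G(N_B,N_E)-G(N_B-y,N_E),\qquad N_*=\frac{N_B}{1+N_E},\qquad y(R)=\min\{g^{-1}(R),N_*\}.$$

Since $\delta'(y)=\log\frac{N_A-y}{N_B-y}$, the function $\delta$ is convex and strictly increasing. The function $g-\delta$ is strictly concave. It increases on $[0,N_*]$ from $0$ to its maximum, $g(N_A)-g(N_E)$.

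### C. Key Agreement with Interaction

**Definition 1.** An $(M_0,M_1,n)$ *separable protocol* acts on $\psi^{\otimes n}$ by countably many product operators $V_f=V_{A,f}\otimes V_{B,f}\otimes V_{E,f}$ with $\sum_fV_f^\dagger V_f\le\mathbb 1$. The transcript $F=f$ is public. With the remaining probability, the protocol aborts.

Given $f$, Alice measures $(K_0,K_1)\in[1:M_0]\times[1:M_1]$ and Bob measures $(\hat K_0,\hat K_1)$. Eve obtains $\tilde K_0$ from an instrument with one Kraus operator per outcome, and keeps the resulting system $E'$.

The protocol has error at most $\varepsilon$ if the state of the keys, $F$, and $E'$ is within normalized trace distance $\varepsilon$ of an *ideal* state. In an ideal state:

- there is no abort, and all estimates are correct;
- $K_0$ is uniform and independent of $F$;
- $K_1$ is uniform and independent of $(F,K_0,E')$.

A pair $(R_0,R_1)$ is achievable if there are protocols with $\frac1n\log M_i\to R_i$ and $\varepsilon\to0$.

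A protocol of local operations and classical communication (LOCC), with any number of rounds, has this form once each party retains the environments of its own operations. In particular, Eve erases nothing. The closures of the sets of achievable pairs are denoted by $\mathcal K_{\rm LOCC}\subseteq\mathcal K_{\rm SEP}$. Both are convex by time sharing.

For $\eta>\frac12$ and either class of protocols, two corner values are of interest:

$$R_0^\star=\max\{R_0:(R_0,\,g(N_B)-R_0)\in\mathcal K\},\qquad R_1^\star=\max\{R_1:(g(N_E),R_1)\in\mathcal K\}.$$

The cut-set bound would allow $R_0^\star=g(N_E)$ and $R_1^\star=g(N_B)-g(N_E)$.

**Remark 1.** The abort branch need not be separable. This strengthens the converse and makes Theorem 7 a weaker statement than LOCC achievability.

### D. Related Work

For $\eta\ge\frac12$, the one-way region given in [1, Secs. III-C and IV] is

$$\bigcup_{0\le\lambda\le1}\big\{(R_0,R_1):R_0\le g(N_E)-g(\lambda N_E),\ \ R_1\le g(\lambda N_B)-g(\lambda N_E)\big\}. \tag{2}$$

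Its converse assumes the minimum output-entropy conjecture, which follows from the entropy photon-number inequality of the recent preprint [7].

For classical observations $X,Y,Z$ of Alice, Bob, and Eve, the interactive region [5], [6] is given by

$$R_0\le I(Z;XY),\qquad R_1\le I(X;Y|Z),\qquad R_0+R_1\le\min\{I(X;YZ),I(Y;XZ)\},$$
$$2R_0+R_1\le H(X)+H(Y)+H(Z)-H(XYZ).$$

Suppose that $Y$ and $Z$ are independent given $X$, with $I(X;Y)\ge I(X;Z)$. Then this region contains the cut-set corner $\big(I(X;Z),\,I(X;Y)-I(X;Z)\big)$.

Two-way key distribution over bosonic broadcast channels is studied in [8], [9], through squashed entanglement and through pairwise keys at unconstrained energy. Falco *et al.* [10] use fixed photon-number sectors to derive the energy-constrained two-party capacity, and we use the same sectors. Multi-user protocols based on binning with quantum side information appear in [11].

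The closest converses are those of Sun [12], Shekhar and Elkouss [13], and Ishihara *et al.* [14]. They go below the minimum cut for a single conference key or for GHZ distillation, on networks such as a triangle of Bell pairs. For our source, each key alone does attain its cut, so the obstruction appears only when both are required. To our knowledge, no outer bound below (1) was known for this source.

## III. Main Results — Outer Bound

### A. Finite Dimensions

Fix a protocol, and let Eve measure $E'$ in an orthonormal basis $\{|z\rangle\}$. The outcomes of Alice, Bob, and Eve then correspond to positive operators $\Lambda_f(\kappa_0,\kappa_1)$, $\Gamma_f(\kappa_0,\kappa_1)$, and $|e_f(\kappa_0,z)\rangle\langle e_f(\kappa_0,z)|$. Their sums over the outcomes, $\Lambda_f,\Gamma_f,\Xi_f$, satisfy

$$\sum_f\Lambda_f\otimes\Gamma_f\otimes\Xi_f\le\mathbb 1. \tag{3}$$

For an input vector $\Psi$, the weight of an outcome on which all parties agree is

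$$P(f,\kappa_0,\kappa_1,z)=\langle\Psi|\,\Lambda_f(\kappa_0,\kappa_1)\otimes\Gamma_f(\kappa_0,\kappa_1)\otimes|e_f(\kappa_0,z)\rangle\langle e_f(\kappa_0,z)|\,|\Psi\rangle .$$

An ideal state gives a distribution $Q=q(f)\,q(z|f,\kappa_0)/(M_0M_1)$. Fix any such $Q$ and put

$$\beta(\Psi)=\sum_{f,\kappa_0,\kappa_1,z}\sqrt{PQ}.$$

This is a seminorm in $\Psi$, and $\beta(\Psi)\le\|\Psi\|$. A protocol with error $\varepsilon$ has $\beta(\psi^{\otimes n})\ge\sum\min(P,Q)\ge1-\varepsilon$ for some $Q$.

**Theorem 1.** *Let $\Psi$ be a unit vector supported on local subspaces of finite dimensions $d_A,d_B,d_E$. Let $\sigma_r$ be the maximum, over unit vectors $e$ of Eve, of the $r$-th largest squared Schmidt coefficient of the unnormalized vector $\langle e|\Psi\rangle_{AB}$. For all positive integers $r_0,r_1$,*

$$\beta(\Psi)\le\sqrt{\frac{2(r_0-1)}{M_0}}+\sqrt{\frac{3r_1}{M_1}}+\sqrt{\frac{3\,d_Ad_Bd_E\,\sigma_{r_1}}{r_0^2\,r_1}}. \tag{4}$$

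*If the marginals of Bob and Eve are maximally mixed on their subspaces, then also*

$$\beta(\Psi)^2\le\min\Big\{\frac{d_E}{M_0},\ \frac{d_B}{M_0M_1}\Big\}. \tag{5}$$

The proof is given in Appendix A. It evaluates (3) on a product state, as in the classical independence-testing converse of Tyagi and Watanabe [15]. The additional step is that a secret key forces many Schmidt coefficients in the state conditioned on Eve's outcome.

### B. Pure-Loss Bosonic Source

Let $\Psi_{jk}$ be the normalized component of $\psi^{\otimes n}$ in which Bob has $j$ photons and Eve has $k$. Alice then has $l=j+k$. For $n\ge2$ and $0\le s\le j$, define

$$D_s=\binom{s+n-2}{s},\qquad \mu_s=\binom js\Big/\binom ls .$$

Thus $\mu_s$ is the probability that $s$ marked photons all belong to Bob.

**Lemma 2.** *The state $\Psi_{jk}$ is maximally entangled between Alice and the subspace $\mathcal S_l\subset\mathcal S_j\otimes\mathcal S_k$, and its three marginals are maximally mixed. For a unit vector $u\in\mathbb C^n$,*

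$$\langle u^{\otimes k}|\Psi_{jk}\rangle=\sum_{s=0}^j\sqrt{\frac{\mu_s}{d_l}}\ \sum_{i=1}^{D_s}|s,i\rangle_A|s,i\rangle_B \tag{6}$$

*is a Schmidt decomposition. Here $s$ counts the photons orthogonal to $\bar u$ at Alice and to $u$ at Bob. Furthermore,*

$$d_l\,\sigma_r\le\sum_{s=0}^j\mu_s\min\{1,D_s/r\}. \tag{7}$$

The proof is given in Appendix B. We also use Stirling's formula, $\log\binom{a+b}{a}=G(a,b)+O(\log(a+b+2))$. If $j/n\to N_B$ and $k/n\to N_E$, it gives, uniformly in $s\le j$,

$$\begin{gathered}\tfrac1n\log d_j\to g(N_B),\qquad \tfrac1n\log d_k\to g(N_E),\qquad \tfrac1n\log d_l\to g(N_A),\\ \tfrac1n\log D_s=g(s/n)+o(1),\qquad \tfrac1n\log\mu_s=-\delta(\min\{s/n,N_B\})+o(1).\end{gathered} \tag{8}$$

**Theorem 3.** *Every $(R_0,R_1)\in\mathcal K_{\rm SEP}$, and hence every pair in $\mathcal K_{\rm LOCC}$, satisfies (1) and*

$$2R_0+R_1\le g(N_B)+g(N_E)-\delta\big(y(R_1)\big). \tag{9}$$

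*If the limiting rates violate one of these inequalities, then $\beta(\psi^{\otimes n})$ decays exponentially in $n$ for every choice of $Q$. In particular, the error tends to one exponentially fast.*

*Proof.* Fix a small $\gamma>0$. Call a sector typical if $j/n$ and $k/n$ are within $\gamma$ of $N_B$ and $N_E$. Each photon count is a sum of $n$ independent geometric variables, so the atypical part of $\psi^{\otimes n}$ has exponentially small norm. There are $O(n^2)$ typical sectors. As $\beta$ is a seminorm bounded by the norm, it suffices to show that $\beta(\Psi_{jk})$ is exponentially small, uniformly over typical sectors.

If (1) is violated, this follows from (5) and (8). Suppose that (1) holds and (9) is violated. Then $R_1>0$, since for $R_1=0$ the bound (9) follows from (1).

Apply (4) with $r_i=\lceil M_i2^{-n\gamma}\rceil$. The first two terms are exponentially small. By (7) and (8), the square of the third term has exponent at most

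$$g(N_B)+g(N_E)-2R_0-R_1-\min_{0\le y\le N_B}\big\{\delta(y)+[R_1-g(y)]_+\big\},$$

up to an error that vanishes as $n\to\infty$ and then $\gamma\to0$.

Put $y_1=y(R_1)$. For $y\ge y_1$, we have $\delta(y)\ge\delta(y_1)$. For $y\le y_1$, the monotonicity of $g-\delta$ gives

$$\delta(y)+R_1-g(y)\ge\delta(y_1)+R_1-g(y_1)\ge\delta(y_1).$$

The minimum is therefore at least $\delta(y_1)$, and the exponent is negative for small $\gamma$. ∎

**Remark 2.** The theorem also covers the entropic criteria of [1], even with leakage $o(n)$. Suppose that an LOCC protocol has disagreement probability $\varepsilon\to0$, that $H(K_i)\ge\log M_i-o(n)$, and that $I(K_0;F)$ and $I(K_1;FE')$ are $o(n)$. Here $E'$ includes $\tilde K_0$.

Take $q(f)$ and $q(z|f,\kappa_0)$ from the actual law $P_0$ of $(F,K_0,K_1,Z)$. Fano's inequality gives $D(P_0\|Q)=o(n)$. The law $P'$ conditioned on agreement satisfies $(1-\varepsilon)D(P'\|Q)\le D(P_0\|Q)+1$. By Jensen's inequality,

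$$\beta\ge\sqrt{1-\varepsilon}\;2^{-D(P'\|Q)/2}=2^{-o(n)},$$

which excludes exponential decay.

## IV. Main Results — Achievability and Tightness

### A. LOCC Protocols

We begin with a scheme for a finite-dimensional pure state. Eve applies an instrument with outcome $Z$. Alice applies an instrument that depends on $Z$ and has outcome $X$. Both have finitely many outcomes and one Kraus operator per outcome. Write $T=(Z,X)$, and let $\mathcal T_1$ be a set of values $t$ for which the resulting state is a product across $AB:E$.

**Lemma 4.** *If $I(Z;A)\ge I(Z;B)$, then LOCC achieves*

$$R_0=\min\{I(ZX;B),\ I(Z;A)+I(X;E|Z)\},\qquad R_1=\sum_{t\in\mathcal T_1}p(t)H(B|T=t).$$

*Here $I(Z;A)$ is evaluated between the two instruments.*

**Theorem 5.** *The region $\mathcal K_{\rm LOCC}$ contains the pairs*

$$\big(\min\{g(N_B),g(N_E)\},\,0\big),\qquad\big(0,\,g(N_B)\big),\qquad\big(g(N_B)-g(N_*),\,g(N_*)\big).$$

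*If $\eta>\frac12$, it also contains*

$$\big(g(N_E),\ g(N_A)-g(2N_E)\big), \tag{10}$$

*which is achieved with Bob speaking first, Alice second, and Eve silent.*

Both proofs are given in Appendix C. The pair (10) lies outside the one-way region (2), and its secret-key rate is unbounded over $\eta$ and $N_A$.

**Corollary 6.** *The region $\mathcal K_{\rm LOCC}$ equals the cut-set region (1) if and only if $\eta\le\frac12$. The same holds for $\mathcal K_{\rm SEP}$.*

Indeed, for $\eta\le\frac12$, region (1) is the triangle $R_0+R_1\le g(N_B)$, whose vertices are achievable by Theorem 5. For $\eta>\frac12$, the corner $\big(g(N_E),\,g(N_B)-g(N_E)\big)$ has $R_1>0$ and violates (9).

For example, take $\eta=0.6$ and $N_A=5$, as in [1]. At maximal public key, region (2) gives $R_1=0$ and the cut-set bound allows $0.490$. Theorems 3 and 5 give $0.290\le R_1^\star\le0.428$.

### B. Separable Protocols

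For $\eta>\frac12$, let $y_+$ be the unique solution in $(0,N_*)$ of

$$g(y_+)-\delta(y_+)=g(N_B)-g(N_E).$$

**Theorem 7.** *For every $\eta>\frac12$ and $N_A>0$, separable protocols with abort satisfy*

$$R_0^\star=g(N_B)-g(y_+)=g(N_E)-\delta(y_+).$$

The proof is given in Appendix D. At this corner, then, no converse that uses only the product form of the protocol and (3) can improve on Theorem 3.

### C. Weak Light and High Transmissivity

The next two theorems hold for both LOCC and separable protocols.

**Theorem 8.** *Fix $\frac12<\eta<1$, and let $c_\eta=h(\eta)-2(1-\eta)>0$. As $N_A\to0$, the capacity region is within Hausdorff distance $O\big(N_A/\log\frac1{N_A}\big)$ of the pentagon*

$$\left\{(R_0,R_1)\in\mathbb R_+^2:\ \begin{aligned}R_0&\le g(N_E)\\ R_0+R_1&\le g(N_B)\\ 2R_0+R_1&\le g(N_B)+g(N_E)-c_\eta N_A\end{aligned}\right\}.$$

The rates are of order $N_A\log\frac1{N_A}$, so the theorem determines their first two terms along the entire boundary.

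**Theorem 9.** *Let $\eta\to1$.*

1. *If $N_A$ is fixed, then $R_1^\star=g(N_A)-(2+o(1))\,g(N_E)$.*
2. *If $N_E$ is fixed, so that $N_A\to\infty$, then $R_0^\star\to\log(1+N_E)$.*

Both proofs are given in Appendix E. In the first limit, a maximal public key costs two secret bits per public bit, where the cut-set bound charges one. In the second, insisting on the full sum rate lowers the public key from Eve's Holevo rate $g(N_E)$ to her heterodyne rate.

## V. Discussion

### A. The Origin of the Penalty

In the protocol of Theorem 7, the public key selects a mode $u$ that contains all of Eve's photons. A secret key of rate $g(y)$ is carried by $ny$ photons outside this mode, and all of them must have gone to Bob. This event has exponent $\delta(y)$. Theorem 3 shows that no other way of arranging the two keys avoids that cost.

### B. What Remains Open

For general $N_A$ and $\eta>\frac12$, our LOCC bounds do not meet. We do not know whether LOCC attains the value in Theorem 7, and for separable protocols we have determined one corner and not the whole region. All results concern the fixed source $\psi$, as in the key-agreement model of [1]. Adaptive channel inputs and thermal noise are not treated.

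## Appendix A: Proof of Theorem 1

Compress all operators to the local subspaces. This preserves $P$ and (3).

### A. Proof of (4)

*Conditioning on Eve.* Fix $(f,\kappa_0,z)$ and write $e=e_f(\kappa_0,z)$. Regard $\chi=\langle e|\Psi\rangle$ as a $d_A\times d_B$ matrix. Define

$$U_A=\sum_{\kappa_1}|\kappa_1\rangle\otimes\Lambda_f(\kappa_0,\kappa_1)^{1/2},\qquad U_B=\sum_{\kappa_1}|\kappa_1\rangle\otimes\Gamma_f(\kappa_0,\kappa_1)^{1/2},\qquad Y=U_A\,\chi\,U_B^{\mathsf T}.$$

The diagonal blocks of $Y$ satisfy $\|Y_{\kappa_1\kappa_1}\|_2^2=P(f,\kappa_0,\kappa_1,z)$. By (3),

$$\sum_{f,\kappa_0,z}\|Y\|_2^2\le1. \tag{11}$$

Let $a(f,\kappa_0)=\|U_A\|_2^2$ and $b(f,\kappa_0)=\|U_B\|_2^2$. Their sums over $\kappa_0$ are $\operatorname{Tr}\Lambda_f$ and $\operatorname{Tr}\Gamma_f$.

We have $s_i(U_A)^2\le a/i$ and $s_i(U_B)^2\le b/i$. For $i>r_1$, we also have $s_i(\chi)^2\le\|e\|^2\sigma_{r_1}$. The product inequality for singular values [16] gives $s_{3i-2}(Y)\le s_i(U_A)s_i(\chi)s_i(U_B)$. Hence

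$$t:=\sum_{i>3r_1}s_i(Y)^2\le3ab\|e\|^2\sigma_{r_1}\sum_{i>r_1}i^{-2}\le\frac{3ab\|e\|^2\sigma_{r_1}}{r_1}. \tag{12}$$

*The secret key.* Let $C$ be block diagonal, with blocks $Y_{\kappa_1\kappa_1}/(\sqrt{M_1}\,\|Y_{\kappa_1\kappa_1}\|_2)$ and with zero blocks left as zero. Then $\|C\|_2\le1$ and $s_1(C)\le M_1^{-1/2}$. Apply von Neumann's trace inequality, split the sum at $3r_1$, and use Cauchy–Schwarz on each part:

$$\frac1{\sqrt{M_1}}\sum_{\kappa_1}\sqrt P=\operatorname{Tr}C^\dagger Y\le\sum_is_i(C)s_i(Y)\le\sqrt{\frac{3r_1}{M_1}}\,\|Y\|_2+\sqrt t .$$

The weights $w=q(f)q(z|f,\kappa_0)/M_0$ sum to one. By (11) and Cauchy–Schwarz,

$$\beta(\Psi)\le\sqrt{\frac{3r_1}{M_1}}+\sum_{f,\kappa_0,z}\sqrt{wt}. \tag{13}$$

*The public key.* Call $(f,\kappa_0)$ heavy if $a>\operatorname{Tr}\Lambda_f/r_0$ or $b>\operatorname{Tr}\Gamma_f/r_0$. For each $f$, at most $2(r_0-1)$ values of $\kappa_0$ are heavy. The heavy terms thus have total weight $w$ at most $2(r_0-1)/M_0$, and $\sum t\le1$ by (11). They contribute at most $\sqrt{2(r_0-1)/M_0}$ to (13).

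For the other terms, (12) and the trace of (3) give

$$\sum t\le\frac{3\sigma_{r_1}}{r_0^2r_1}\sum_f\operatorname{Tr}\Lambda_f\operatorname{Tr}\Gamma_f\operatorname{Tr}\Xi_f\le\frac{3\,d_Ad_Bd_E\,\sigma_{r_1}}{r_0^2r_1}.$$

They contribute at most the square root of this quantity. This proves (4).

### B. Proof of (5)

Consider the cut $B:AE$ with $\kappa=(\kappa_0,\kappa_1)$, or the cut $E:AB$ with $\kappa=\kappa_0$. Let $M$ be the number of values of $\kappa$, and let $d$ be $d_B$ or $d_E$, respectively. Let $P(f,\kappa)$ be the sum of $P$ over the other indices.

The state is maximally entangled of rank $d$ across the cut. Therefore, positive operators $O,O'$ on the two sides satisfy $\langle O\otimes O'\rangle\le d\langle O\rangle\langle O'\rangle$. It follows that $P(f,\kappa)\le d\,x_f(\kappa)x'_f(\kappa)$, where $x_f(\kappa)$ and $x'_f(\kappa)$ are the expectations of the two sides' operators for outcome $\kappa$.

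Let $x_f$ and $x'_f$ be their sums over $\kappa$. Evaluating (3) on the product of the two marginals gives $\sum_fx_fx'_f\le1$. Repeated use of Cauchy–Schwarz now yields

$$\beta(\Psi)\le\sum_{f,\kappa}\sqrt{\frac{q(f)P(f,\kappa)}M}\le\sqrt{\frac dM}\sum_f\sqrt{q(f)\,x_fx'_f}\le\sqrt{\frac dM}.\qquad∎$$

## Appendix B: Proof of Lemma 2

Expanding the exponential gives

$$\Psi_{jk}\propto\Big(\sum_i\hat a_i^\dagger\hat b_i^\dagger\Big)^j\Big(\sum_i\hat a_i^\dagger\hat e_i^\dagger\Big)^k|0\rangle. \tag{14}$$

Projecting Alice onto $\bar u^{\otimes l}$ leaves a fixed multiple of $u^{\otimes j}\otimes u^{\otimes k}$. The maximally entangled state has the same property, and the vectors $\bar u^{\otimes l}$ span Alice's space. This proves the first claim. The marginals are $U(n)$-invariant, so they are maximally mixed by irreducibility.

Let $\Pi$ project onto $\mathcal S_l\subset\mathcal S_j\otimes\mathcal S_k$. Bob's marginal of $\langle e|\Psi_{jk}\rangle$ is $W_e/d_l$, where $W_e=\langle e|\Pi|e\rangle$.

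Take $e=u^{\otimes k}$ and a Fock basis whose first mode is $u$. There are $D_s$ basis vectors $v\in\mathcal S_j$ with $s$ photons outside $u$. The vectors $\Pi(v\otimes u^{\otimes k})$ are multiples of distinct Fock vectors, with squared norms

$$\frac{j!\,(l-s)!}{l!\,(j-s)!}=\mu_s.$$

This proves (6).

For a general unit vector $e\in\mathcal S_k$, we use the theorem of Lieb and Solovej [17, Thm. 4.2 and Eq. (5)]. It states that the eigenvalues of $\Pi(\mathbb 1\otimes|e\rangle\langle e|)\Pi$ are majorized by those obtained for $e=u^{\otimes k}$. This operator has the same nonzero eigenvalues as $W_e$.

The $r$-th eigenvalue of $W_e$ is therefore at most the average of the $r$ largest eigenvalues of $W_{u^{\otimes k}}$. In that average, $\mu_s$ occurs at most $\min\{r,D_s\}$ times. This proves (7). ∎

## Appendix C: Proofs of Lemma 4 and Theorem 5

We use three standard results for many copies of a finite-dimensional state.

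- **Binning [18], [19].** A random bin index of rate above $H(X|S)$ lets the holder of $S$ recover $X$ with vanishing error. By the gentle measurement lemma [20], decoding disturbs the joint state negligibly.
- **Hashing [21].** Given a public message of rate $R$, random hashing extracts from $T$ a nearly uniform string, nearly independent of the message, at any rate below $H(T)-R$. Likewise, it extracts from $V$ a string nearly independent of $T$ at any rate below $H(V|T)$.
- **State merging [22].** If $H(A)>H(AC)$ in a pure state, one-way LOCC transfers $C$ to Alice and approximately preserves the global pure state. It also creates ebits between Alice and the former holder of $C$ at any rate below $H(A)-H(AC)$.

### A. Proof of Lemma 4

*Encoding.* Use $L$ blocks of $m$ copies, and fix $\gamma>0$. In block $i$, Eve announces a bin index $u_i$ of $Z^m$ at rate $H(Z|A)+\gamma$. Alice decodes $Z^m$ and applies her instrument. She then computes three further bin indices:

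- $v_i$, of $Z^m$, at rate $a=I(Z;A)-I(Z;B)$;
- $w_i$, of $X^m$, at rate $H(X|ZB)+\gamma$;
- $w'_i$, of $X^m$, at rate $c=[H(X|ZE)-H(X|ZB)]_+$.

She announces every $w_i$. She also announces $v_i\oplus w'_{i-1}$ for $1\le i\le L+1$, padding with zeros and setting $w'_0=v_{L+1}=0$.

*Decoding.* Having decoded block $i-1$, Bob knows $w'_{i-1}$ and obtains $v_i$. He decodes $Z^m$ from $(u_i,v_i)$, and then $X^m$ from $w_i$. Eve knows every $v_i$, so she obtains every $w'_i$. She decodes $X^m$ from $(w_i,w'_i)$.

*Secrecy and rate analysis.* Up to a vanishing error, all parties know $T^{mL}$, the transcript is a function of $T^{mL}$, and the residual states are undisturbed. As $L\to\infty$ and $\gamma\to0$, the communication rate tends to $H(Z|A)+H(X|ZB)+\max(a,c)$. Hashing $T^{mL}$ gives a public key of rate

$$I(Z;A)+I(X;B|Z)-\max(a,c),$$

which equals the stated $R_0$.

On copies with $t\in\mathcal T_1$, Alice and Bob measure in Schmidt bases and obtain the same outcome $V$. On the other copies, let $V$ be constant. Given $T$, this outcome is independent of Eve's system. Hashing gives a secret key of rate $H(V|T)=R_1$. ∎

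### B. Proof of Theorem 5

The parties measure and announce their photon numbers on many blocks of $n$ modes. They process the copies of each typical $\Psi_{jk}$ separately and concatenate the keys. The rates below are per block, and we divide by $n$ and apply (8).

By Carathéodory's theorem, a Haar average over $u$ can be replaced by a finite convex combination. In particular, $\mathcal S_l$ and $\mathcal S_k$ have finite POVMs whose elements are multiples of the projectors onto $\bar u^{\otimes l}$ and $u^{\otimes k}$, respectively.

*First pair.* Alice applies this POVM, leaving Bob and Eve with $u^{\otimes j}\otimes u^{\otimes k}$. Lemma 4 with trivial $Z$ gives $R_0=\min\{\log d_j,\log d_k\}$.

*Second pair.* Eve merges her system to Alice, which is possible since $d_l>d_j$. Alice and Bob are left with a maximally entangled state of rank $d_j$, which they measure.

*Third pair.* Eve applies her POVM, leaving Alice and Bob with a normalized version of (6). The weights $D_s\mu_s$ concentrate at $s/n=N_*$, the maximizer of $g-\delta$. The entanglement entropy is thus $H_{jk}=ng(N_*)+o(n)$. We have

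$$I(Z;A)=\log d_l-H_{jk}\ge\log d_j-H_{jk}=I(Z;B).$$

Lemma 4 with trivial $X$ gives the pair $(\log d_j-H_{jk},\,H_{jk})$.

*Pair (10).* For $\eta>\frac12$, typical sectors have $j>k$. Bob embeds $\mathcal S_j$ into $\mathcal S_{j-k}\otimes\mathcal S_k$ and calls the factors $B_1$ and $B_2$. The state of $B_2E$ is maximally mixed on $\mathcal S_{2k}$, so $H(AB_1)=\log d_{2k}$.

Merging $B_1$ to Alice yields $\log d_l-\log d_{2k}$ ebits, which are measured to form the secret key. The remaining state is $\Psi_{kk}$, up to an isometry of Alice. The first protocol extracts from it a public key of rate $\log d_k$. ∎

## Appendix D: Proof of Theorem 7

### A. Achievability Proof

Fix $0<y<N_*$ and rates

$$R_0<\min\{g(N_B)-g(y),\ g(N_E)-\delta(y)\},\qquad R_1<g(y). \tag{15}$$

We show that they are achievable. Taking $y=y_+$ then gives the direct part.

*Filters.* The parties measure $(j,k)$ and abort unless $j/n$ and $k/n$ are within $n^{-1/4}$ of $N_B$ and $N_E$. For a small $\gamma>0$, put

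$$\theta=\frac{y(N_A-y)}{(1+y)(N_B-y)}\in(0,1),\qquad\mathcal I=\{s:|s-ny|\le\gamma n\},\qquad\Omega=\frac1{d_l}\sum_{s=0}^j\theta^sD_s\mu_s .$$

The strictly concave function $x\log\theta+g(x)-\delta(x)$ is maximized at $x=y$. By (8), the terms with $s\in\mathcal I$ make up a fraction $1-o(1)$ of $\Omega$, and

$$\tfrac1n\log(d_l\Omega)\to y\log\theta+g(y)-\delta(y).$$

Let $\hat s_{A,u}$ and $\hat s_{B,u}$ count the photons orthogonal to $\bar u$ and $u$, respectively. Define

$$a_u=\mathbb 1\{\hat s_{A,u}\in\mathcal I\},\qquad b_u=\theta^{\hat s_{B,u}}\,\mathbb 1\{\hat s_{B,u}\in\mathcal I\},\qquad c_u=|u\rangle\langle u|^{\otimes k}.$$

**Lemma 10.** *For Haar-distributed $u$ and $0<\theta\le1$,*

$$\big\|\mathbb E\,\theta^{\hat s_{B,u}}\otimes c_u\big\|=\big\|\mathbb E\,\theta^{\hat s_{A,u}}\otimes c_u\big\|=\Omega .$$

*Proof.* By (6), both operators have expectation $\Omega$ in $\Psi_{jk}$. It suffices to write each as a nonnegative combination of positive operators that attain their norms on $\Psi_{jk}$.

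For Bob, expand $\theta^{\hat s_{B,u}}=(\theta\mathbb 1+(1-\theta)|u\rangle\langle u|)^{\otimes j}$. After tensoring with $c_u$ and averaging, each term is a nonnegative multiple of the symmetrizer on a subset of the $l$ photons. Every such symmetrizer acts as the identity on $\mathcal S_l$.

For Alice, we use a normal-ordering expansion of the kind found by Chiribella [23]. Let $\hat a_u=\sum_iu_i\hat a_i$ and $\hat e_u=\sum_i\bar u_i\hat e_i$. The same expansion writes $\theta^{\hat s_{A,u}}\otimes c_u$ as a nonnegative combination of the operators

$$(\hat a_u^\dagger)^t(\hat e_u^\dagger)^k\,\hat e_u^k\,\hat a_u^t.$$

By homogeneity, the Haar average of each is a positive multiple of its complex Gaussian average. By Wick's formula, that average is a nonnegative combination of terms

$$(\hat L^\dagger)^p:\!\hat n_A^{\,t-p}\hat n_E^{\,k-p}\!:\hat L^p,\qquad \hat L=\sum_i\hat a_i\hat e_i .$$

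The middle factor is a nonnegative scalar on each sector. It remains to show that $\hat L^p$ attains its norm on $\Psi_{jk}$.

Let $\omega_k$ be the squared norm of $\hat L$ when Alice has $j+k$ photons and Eve has $k$. The identity $\hat L\hat L^\dagger=\hat L^\dagger\hat L+\hat n_A+\hat n_E+n$ gives

$$\omega_0=0,\qquad \omega_k=\omega_{k-1}+j+2k-2+n.$$

By (14), $\Psi_{jk}\propto\hat L^\dagger\Psi_{j,k-1}$. Induction with the same identity gives $\hat L\Psi_{jk}=\sqrt{\omega_k}\,\Psi_{j,k-1}$. Thus $\|\hat L^p\Psi_{jk}\|^2=\omega_k\cdots\omega_{k-p+1}$, which is the largest possible value. ∎

*Classical codebook construction.* Choose a finitely supported law for $u$ that reproduces the Haar averages of $a_u,b_u,c_u$ and of their tensor products. Draw $u_1,\dots,u_M$ independently from it, with $M=M_0$. The transcript consists of $(j,k)$ and the codebook. The corresponding product operator is

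$$\sqrt{\frac{\Pr(u_1,\dots,u_M)}{M\Omega(1+\xi)}}\ \Big(\sum_\kappa|\kappa\rangle\otimes\sqrt{a_{u_\kappa}}\Big)\otimes\Big(\sum_\kappa|\kappa\rangle\otimes\sqrt{b_{u_\kappa}}\Big)\otimes\Big(\sum_\kappa|\kappa\rangle\langle u_\kappa^{\otimes k}|\Big),$$

with $\xi$ specified below.

*Normalization.* Let $D=\sum_{s\in\mathcal I}D_s$ and $\theta_\pm=\theta^{n(y\mp\gamma)}$. Irreducibility and Lemma 10 give the following bounds, with identity operators omitted:

$$\mathbb E\,a=\frac D{d_l},\qquad\mathbb E\,b\le\frac{\theta_+D}{d_j},\qquad\mathbb E\,c=\frac1{d_k},$$

$$\mathbb E\,abc\le\mathbb E\,bc\le\Omega,\qquad\mathbb E\,ac\le\frac\Omega{\theta_-},\qquad\mathbb E\,ab\le\frac{\theta_+D}{d_l}.$$

Expand $\mathbb E\big[(\sum_\kappa a_{u_\kappa})\otimes(\sum_\kappa b_{u_\kappa})\otimes(\sum_\kappa c_{u_\kappa})\big]$ according to which of the three indices coincide. It is at most $M\Omega(1+\xi)$, where

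$$\xi=\frac{MD}{d_l}+\frac{M\theta_+D}{\theta_-d_j}+\frac{M\theta_+D}{d_kd_l\Omega}+\frac{M^2\theta_+D^2}{d_jd_kd_l\Omega}.$$

Hence the operators define a separable protocol.

Up to errors that vanish with $\gamma$, the first three terms of $\xi$ have exponents

$$R_0+g(y)-g(N_A),\qquad R_0+g(y)-g(N_B),\qquad R_0+\delta(y)-g(N_E).$$

The exponent of the fourth is the sum of the second and third. All four are negative by (15), so $\xi\to0$ for small $\gamma$.

*Error and secrecy analysis.* Each party measures its index $\kappa$. The probability that there is no abort and the three indices agree is

$$\frac{\sum_{s\in\mathcal I}\theta^sD_s\mu_s}{d_l\,\Omega\,(1+\xi)}\to1 .$$

Given this event, the common index is uniform and independent of the transcript, and it serves as $K_0$. Eve holds nothing else.

Alice and Bob measure $(s,i)$ in the bases of (6) and obtain the same outcome. Given $s$, the transcript, and $K_0$, the index $i$ is uniform on $[1:D_s]$. For small $\gamma$, we have $M_1/\min_{s\in\mathcal I}D_s\to0$. Reducing $i$ modulo $M_1$ therefore gives a nearly uniform secret key.

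### B. Converse Proof

On the line $R_0+R_1=g(N_B)$, the bound (9) reads

$$R_1-\delta(y(R_1))\ge g(N_B)-g(N_E).$$

If $R_1<g(y_+)$, then $y=y(R_1)<y_+$ and $R_1=g(y)$. The inequality would give $g(y)-\delta(y)\ge g(y_+)-\delta(y_+)$, contradicting strict monotonicity. Thus $R_1\ge g(y_+)$. ∎

## Appendix E: Proofs of Theorems 8 and 9

### A. Proof of Theorem 8

Write $N=N_A$ and $\ell=\log(1/N)$. Let $\simeq$ denote equality up to $O(N^2\ell)$. For arguments of size $O(N)$, we have

$$h(x)\simeq g(x)\simeq x\log(e/x),\qquad g(a)+g(b)-g(a+b)\simeq G(a,b).$$

Moreover, $\delta(N_B-N_E)=c_\eta N$. The derivative $\delta'(y)$ is bounded when $y/N$ is near $2\eta-1$.

*Converse.* Suppose that an achievable pair violates the third constraint of the pentagon. Both inequalities in (1) are then tight to within $c_\eta N$, so

$$R_1=g(N_B)-g(N_E)+O(N)=g(N_B-N_E)+O(N).$$

Since $g'\ge\ell$ on $(0,N]$, we obtain $g^{-1}(R_1)=N_B-N_E+O(N/\ell)$. This is below $N_*$ for small $N$. By (9), the violation is at most $O(N/\ell)$.

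*Achievability.* By convexity, it suffices to approximate the vertices. Those on the axes are given by Theorem 5. Also,

$$g(N_A)-g(2N_E)\simeq g(N_B)-g(N_E)-c_\eta N,$$

so (10) approximates the vertex with maximal public key. The remaining vertex is

$$\big(g(N_E)-c_\eta N,\ \ g(N_B)-g(N_E)+c_\eta N\big). \tag{16}$$

To reach it, Alice tests each mode for having at most one photon and announces the result. A fraction $1-O(N^2)$ of the copies pass, and they are left in the state

$$\sqrt{1-\nu_B-\nu_E}\,|000\rangle+\sqrt{\nu_B}\,|110\rangle+\sqrt{\nu_E}\,|101\rangle,$$

where $\nu_B=N_B+O(N^2)$ and $\nu_E=N_E+O(N^2)$.

Let $p$ lie in a fixed compact subset of $(0,1)$. Eve applies the instrument with Kraus operators

$$\sqrt p\,|0\rangle\langle0|\quad(Z=1),\qquad\sqrt{1-p}\,|0\rangle\langle0|+|1\rangle\langle1|\quad(Z=0).$$

The outcome $Z=1$ has probability $p+O(N)$. It leaves Alice and Bob in a pure state of entanglement $\simeq g(N_B)$. Alice then does nothing, and this outcome forms $\mathcal T_1$.

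The outcome $Z=0$ leaves a state of the original form, with weights $N_B$ and $N_E'=N_E/(1-p)$ up to $O(N^2)$. Alice measures it in the basis $(|0\rangle\pm|1\rangle)/\sqrt2$. The resulting pure states of $BE$ have a smaller squared Schmidt coefficient of $O(N^2)$, so their entanglement is $\simeq0$.

It follows that $I(Z;B)\simeq0$ and

$$\begin{aligned}I(Z;A)&\simeq g(N_A)-p\,g(N_B)-(1-p)\,g(N_B+N_E'),\\ I(X;E|Z)&\simeq(1-p)\,g(N_E'),\\ I(ZX;B)&\simeq(1-p)\,g(N_B).\end{aligned}$$

By strict concavity of $x\log(e/x)$, the quantity $I(Z;A)$ is of exact order $N$. Hence $I(Z;A)\ge I(Z;B)$ for small $N$. Adding the first two lines gives

$$I(Z;A)+I(X;E|Z)\simeq g(N_A)-g(N_B)+G\big((1-p)N_B,N_E\big)\simeq g(N_E)-\delta(pN_B).$$

Choose $p$ so that $(1-p)g(N_B)=g(N_E)-c_\eta N$. Then $pN_B=N_B-N_E+O(N/\ell)$, and $\delta(pN_B)=c_\eta N+O(N/\ell)$. Lemma 4, with $R_1\simeq p\,g(N_B)$, gives (16) to within $O(N/\ell)$. ∎

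### B. Proof of Theorem 9

*Part 1.* Here $N_E\to0$. By (10),

$$R_1^\star\ge g(N_A)-g(2N_E)=g(N_A)-(2+o(1))\,g(N_E).$$

This bound and $N_B-N_*=O(N_E)$ show that $y=y(R_1^\star)$ satisfies $N_B-y=O(N_E\log\frac1{N_E})$.

Now use $b\log(1+a/b)\le G(a,b)\le b\log\big(e(1+a/b)\big)$ to obtain

$$\delta(y)\ge N_E\log\frac{N_A}{N_E}-O\Big(N_E\log\log\frac1{N_E}\Big)=(1-o(1))\,g(N_E).$$

By (9), $R_1^\star\le g(N_B)-g(N_E)-\delta(y)\le g(N_A)-(2-o(1))\,g(N_E)$.

*Part 2.* Theorem 5 gives $R_0^\star\ge g(N_B)-g(N_*)$, which tends to $\log(1+N_E)$.

For the upper bound, fix $0<\zeta<1/(1+N_E)$. As $N_B\to\infty$,

$$g(\zeta N_B)-\delta(\zeta N_B)-g(N_B)+g(N_E)\ \longrightarrow\ \log\zeta+N_E\log(1-\zeta)+g(N_E).$$

The limit is negative, since it has its unique maximum, zero, at $\zeta=1/(1+N_E)$. Thus $y_+>\zeta N_B$ eventually. The converse part of Theorem 7 gives $\limsup R_0^\star\le\log(1/\zeta)$. Letting $\zeta\to1/(1+N_E)$ completes the proof. ∎

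## References

[1] U. Pereg, R. Ferrara, and M. R. Bloch, "Key assistance, key agreement, and layered secrecy for bosonic broadcast channels," arXiv:2105.04033, 2021.

[2] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[3] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography I," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[4] I. Devetak and A. Winter, "Distillation of secret key and entanglement from quantum states," *Proc. R. Soc. A*, vol. 461, 2005.

[5] C. Ye and P. Narayan, "The secret key–private key capacity region for three terminals," arXiv:cs/0511047, 2005.

[6] H. Zhang, L. Lai, Y. Liang, and H. Wang, "The capacity region of the source-type model for secret key and private key generation," arXiv:1404.6471, 2014.

[7] OpenAI, "The entropy photon-number inequality," preprint, github.com/openai/math, 2026.

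[8] K. P. Seshadreesan, M. Takeoka, and M. M. Wilde, "Bounds on entanglement distillation and secret key agreement for quantum broadcast channels," arXiv:1503.08139, 2015.

[9] M. Takeoka, K. P. Seshadreesan, and M. M. Wilde, "Unconstrained capacities of quantum key distribution and entanglement distillation for pure-loss bosonic broadcast channels," arXiv:1706.06746, 2017.

[10] A. Falco, F. A. Mele, V. Giovannetti, and L. Lami, "Energy-constrained two-way capacities of the pure-loss channel," arXiv:2610.12365, 2026.

[11] F. Salek and A. Winter, "Multi-user distillation of common randomness and entanglement from quantum states," arXiv:2008.04964, 2020.

[12] H. Sun, "The capacity of conference key agreement over GHZ networks," arXiv:2611.32886, 2026.

[13] S. Shekhar and D. Elkouss, "An entanglement monotone for GHZ distillation," arXiv:2611.37558, 2026.

[14] M. Ishihara, W. Roga, and M. Takeoka, "Fundamental limits of multipartite entanglement and common key distribution in quantum networks," arXiv:2611.38674, 2026.

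[15] H. Tyagi and S. Watanabe, "Converses for secret key agreement and secure computing," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[16] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[17] E. H. Lieb and J. P. Solovej, "Proof of the Wehrl-type entropy conjecture for symmetric SU(N) coherent states," *Commun. Math. Phys.*, vol. 348, 2016; arXiv:1506.07633.

[18] I. Devetak and A. Winter, "Classical data compression with quantum side information," *Phys. Rev. A*, vol. 68, 2003.

[19] J. M. Renes and R. Renner, "One-shot classical data compression with quantum side information and the distillation of common randomness or secret keys," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[20] A. Winter, "Coding theorem and strong converse for quantum channels," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[21] C. H. Bennett, G. Brassard, C. Crépeau, and U. M. Maurer, "Generalized privacy amplification," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

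[22] M. Horodecki, J. Oppenheim, and A. Winter, "Quantum state merging and negative information," *Commun. Math. Phys.*, vol. 269, 2007.

[23] G. Chiribella, "On quantum estimation, quantum cloning and finite quantum de Finetti theorems," in *Theory of Quantum Computation, Communication, and Cryptography*, LNCS 6519. Springer, 2011.
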